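\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\proof{\noindent{\sl Proof.\ \ }}
\def\qed{\hfill$\Box$\par\medskip}

\title{How much must be remembered?\\
The length of irredundant histories in iterated belief revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A revision is redundant in a history if forgetting it does not change the final
doxastic state. Does every long enough history contain one? The answer depends
on the operator. For consistent revisions of the flat state over $N=2^n$ models
with $n\geq 3$, the longest history with no redundant revision has length $N-1$
for lexicographic, very radical and severe revision, exactly $2^N-N-2$ for
natural revision and $\Theta(2^N)$ for restrained revision. No bound exists for
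full meet, plain severe and moderate severe revision, nor for lexicographic and
natural revision mixed. Allowing many revisions to be forgotten at once brings
full meet and plain severe revision down to $N-1$. It leaves natural and
restrained revision at $\Theta(2^N)$, doubly exponential in the number of
variables.
\end{abstract}

\section{Introduction}
\label{introduction}

Diaries fill up. Logs grow. The subject they are about may stay the same: a few
facts, each true or false, reported again and again. Only so many opinions on a
few facts exist. Sooner or later, some page should be of no use.

In iterated belief revision the diary is the history of the revisions and the
opinion is the doxastic state they produce. Liberatore~\cite{libe-24} calls a
revision redundant when the history without it produces the same state. He gives
an algorithm for checking this for eight revision operators, and proves the
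check coNP-complete for lexicographic revision. A sequel settles the case of two
lexicographic Horn revisions and raises the hardness of heterogeneous sequences
to $D^p$~\cite{libe-25}. Both articles are about recognizing a redundant
revision. Neither tells whether there is one to recognize.

This is the question of the present article: how long can a history be if none
of its revisions can be forgotten? An agent that drops redundant revisions
whenever it finds them may have to store that many.

Rewriting the history is a different matter. Every state results from a history
of natural revisions~\cite{libe-24-b}; over $N$ models, revising by its classes
in reverse order takes at most $N-1$. These are episodes that may never have
happened. Forgetting only deletes.

Counting the states does not answer the question either. A long history visits
some state twice, and the revisions in between can be removed together. Yet,
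each of them may be needed as long as the others are there. Two notions result.
A history is {\em irredundant} if no single revision can be forgotten, and {\em
unforgettable} if no nonempty set of revisions can. Counting bounds the second
by $N^N$ and says nothing about the first.

The table shows the maximal lengths for the eight operators. Histories start
from the flat state, use a single operator and comprise consistent formulae over
$n\geq 3$ variables. The number of models is $N=2^n$.

\begin{center}
\begin{tabular}{lcc}
\hline
operator & irredundant & unforgettable\\
\hline
lexicographic, very radical, severe & $N-1$ & $N-1$\\
natural & $2^N-N-2$ & $\Theta(2^N)$\\
restrained & $\Theta(2^N)$ & $\Theta(2^N)$\\
full meet, plain severe & unbounded & $N-1$\\
moderate severe & unbounded & $\Omega(2^N/N^{5/2})$, at most $N^N$\\
\hline
\end{tabular}
\end{center}

On three variables, every eight lexicographic revisions include a redundant one.
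Natural revisions give the same guarantee from $247$ on, and not before. Full
meet revisions never do, although their state is nothing more than the current
beliefs.

Section~\ref{definitions} contains the definitions. The results follow:

\begin{itemize}
\item the linear bounds, in Section~\ref{linear};
\item the bounds for natural and restrained revision, the main results, in
Section~\ref{natural}; unforgettable histories of doubly exponential length
exist even with Horn formulae;
\item arbitrarily long irredundant histories of full meet and plain severe
revisions, in Section~\ref{full};
\item the same for moderate severe revision, in Section~\ref{moderate}; its
lower bound for unforgettable histories rests on a result of
Ning~\cite{ning-26};
\item the effect of mixing operators and of changing the initial state, in
Section~\ref{mixed}.
\end{itemize}

Section~\ref{conclusions} discusses related work and the remaining gaps.

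\section{Definitions}
\label{definitions}

The set of all models is $W$ and its size is $N$. The proofs do not need $N$ to
be a power of two. A formula is identified with its set of models. Revising
formulae are consistent, that is, nonempty.

A doxastic state is a connected preorder on $W$, written as the sequence
$C=[C(0),\ldots,C(k)]$ of its classes from the most to the least believed. Empty
classes are dropped, and braces are omitted around single models. A model $x$
{\em precedes} $y$, written $x<y$, if its class comes strictly earlier. The {\em
flat} state is $[W]$.

A revision by $S$ {\em selects} the set $M=C(i)\cap S$, where $C(i)$ is the
first class that intersects $S$. The operators differ on the resulting
state~\cite{spoh-88,naya-94,bout-96,boot-meye-06,rott-09,libe-23}. Below,
$C({\leq}i)$ is $C(0)\cup\cdots\cup C(i)$, and $C\cap S$ is the sequence
$C(0)\cap S,\ldots,C(k)\cap S$.

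\begin{center}
\begin{tabular}{ll}
lexicographic & $[C\cap S,\ C(0)\setminus S,\ldots,C(k)\setminus S]$\\
very radical & $[C\cap S,\ W\setminus S]$\\
moderate severe & $[C\cap S,\ C({\leq}i)\setminus S,\ C(i+1)\setminus S,\ldots,
 C(k)\setminus S]$\\
natural & $[M,\ C(0)\setminus M,\ldots,C(k)\setminus M]$\\
restrained & $[M,\ (C(0)\cap S)\setminus M,\ C(0)\setminus S,\ldots,
 (C(k)\cap S)\setminus M,\ C(k)\setminus S]$\\
severe & $[M,\ C({\leq}i)\setminus M,\ C(i+1),\ldots,C(k)]$\\
plain severe & $[M,\ C({\leq}i+1)\setminus M,\ C(i+2),\ldots,C(k)]$\\
full meet & $[M,\ W\setminus M]$
\end{tabular}
\end{center}

A {\em history} is a sequence of revisions by formulae $S_1,\ldots,S_m$, applied
in this order. The revision by $S_t$ is {\em step} $t$. The initial state is
flat unless otherwise stated.

\begin{definition}
A step is {\em redundant} if the history without it produces the same final
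state. A history is {\em irredundant} if none of its steps is redundant. It is
{\em unforgettable} if none of its proper subsequences, contiguous or not,
produces the same final state.
\end{definition}

Unforgettable histories are irredundant. They never visit a state twice, and are
therefore shorter than $N^N$. Among the subsequences of a history that produce
its final state, a shortest one is unforgettable.

\section{Lexicographic, very radical and severe revisions}
\label{linear}

Excluding the models one at a time is unforgettable for every operator.

\begin{lemma}
\label{exclusion}
Each of the eight operators has an unforgettable history of length $N-1$.
\end{lemma}

\proof Number the models from $1$ to $N$ and revise by
$W\setminus\{1\},\ldots,W\setminus\{N-1\}$. These formulae are jointly
consistent. The first class produced by any subsequence is therefore the
intersection of its formulae. It is $\{N\}$ only if none is omitted.~\qed

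Three operators do not allow for more.

\begin{theorem}
\label{linear-bound}
For lexicographic, for very radical and for severe revision, the maximal length
of an irredundant history from the flat state is $N-1$. So is that of an
unforgettable history.
\end{theorem}

\proof By Lemma~\ref{exclusion}, it suffices to prove $m\leq N-1$ for an
irredundant history $S_1,\ldots,S_m$.

{\em Lexicographic.} Two models are ordered by the last formula that contains
exactly one of them, and are equivalent if there is none. Every irredundant step
$t$ is therefore the last to separate some pair, as shown in~\cite{libe-24} for
$t=1$. The partition of $W$ generated by $S_t,\ldots,S_m$ is then strictly finer
than that generated by $S_{t+1},\ldots,S_m$. A partition can be strictly refined
at most $N-1$ times.

{\em Very radical.} Let $K_t=S_t\cap\cdots\cap S_m$ and $K_{m+1}=W$. By
induction on $m$, the final state has $x<y$ if and only if some $K_t$ contains
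$x$ and not $y$. If $K_t=K_{t+1}$, removing step $t$ leaves the family of these
sets unchanged. If $K_1=\emptyset$, removing step $1$ only takes an empty set
out of it. Irredundancy thus implies $\emptyset\neq K_1\subsetneq\cdots
\subsetneq K_{m+1}=W$.

{\em Severe.} The proof is by induction on $N$. Tautologies change nothing and
do not occur, which settles $N=1$. The first step produces $[S_1,W\setminus
S_1]$. On a state of two or more classes, severe revision has the following
property:
\begin{equation}
\label{reset}
\begin{array}{l}
\mbox{if $S$ is contained in the last class, the result is $[S,W\setminus S]$;}\\
\mbox{otherwise, the last class does not change.}
\end{array}
\end{equation}
Suppose that some $S_t$ is disjoint from $S_1$, and take the first. Step $t$
produces $[S_t,W\setminus S_t]$. If $t=2$, it does the same without step $1$. If
$t>2$, it does the same without step $2$. Both contradict irredundancy.

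All formulae therefore intersect $S_1$. The steps after the first, and every
subsequence of them, leave $W\setminus S_1$ last and act on $S_1$ as the severe
revisions $S_t\cap S_1$ act on the flat state over $S_1$. They form an
irredundant history over at most $N-1$ models, and $m-1\leq N-2$ follows.~\qed

\section{Natural and restrained revisions}
\label{natural}

Natural revision moves the selected models to the front. The move is of no use
if everything they overtook gets ahead of them again before they are selected
another time. This gives the upper bound. A binary counter matches it.

\subsection{Overtaking}

The {\em rivals} of a step that selects $M$ are the models outside $M$ that,
just before the step, precede the models of $M$ or are equivalent to them.

\begin{lemma}
\label{overtaking}
In a history of natural revisions from an arbitrary state, let step $s$ select
$M$, and let the steps $s+1,\ldots,t$ select no model of $M$, where $t\geq s$.
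These steps select the same sets when step $s$ is removed. If every rival of
step $s$ is selected by one of them, step $s$ is redundant.
\end{lemma}

\proof Compare the original history and the one without step $s$ after step $u$,
for $s\leq u\leq t$. Call a model recent if the original selects it in one of
the steps $s+1,\ldots,u$. The following is an invariant.

\begin{itemize}
\item The two states order $W\setminus M$ in the same way. In both, the models
of $M$ are equivalent to each other and are preceded by all recent models.
\item Every other model follows $M$ in the original. In the shortened history,
it compares with $M$ as it did before step $s$.
\end{itemize}

It holds for $u=s$. Let step $u+1\leq t$ select $Q$ in the original. Since $Q$
is disjoint from $M$, it is the set of minimal models of $S_{u+1}\setminus M$ in
both states. If $S_{u+1}$ intersects $M$, then $Q$ precedes $M$ in the original.
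Its models are then recent, and precede $M$ in the shortened history too. In all
cases both histories select $Q$, and moving it to the front maintains the
invariant.

If all rivals are recent after step $t$, the remaining models outside $M$ follow
$M$ in both states. The two states coincide.~\qed

\subsection{Upper bound}

A natural revision either moves a whole class or splits one class in two. It
never merges. The steps after which the state has exactly $c$ classes are
therefore consecutive. They form {\em phase} $c$. Only the first step of a phase
may split, and all its steps select one of the same $c$ classes. The selected
classes, in order, spell the {\em word} of the phase.

The Zimin words~\cite{zimi-84} are $Z_1=X_1$ and $Z_k=Z_{k-1}X_kZ_{k-1}$. The
length of $Z_k$ is $2^k-1$. The doubling step in the next proof is the usual one
for conflict-free colorings of intervals~\cite{even-etal-03}.

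\begin{lemma}
\label{phase}
In an irredundant history of natural revisions from an arbitrary state, phase
$c$ has at most $2^{c-1}-1$ steps. If it has that many and $c\geq 2$, its
classes can be named $X_1,\ldots,X_{c-1},H$ so that its word is $Z_{c-1}$ and
$H$ is the second class of the state after its first step.
\end{lemma}

\proof Some class does not occur in the word. Otherwise, take the class whose
last occurrence is the earliest. All other models are selected after that step,
which is redundant by Lemma~\ref{overtaking}.

Let $r<s$ be consecutive occurrences of a class $X$ in the word. The rivals of
step $s$ are the models of the classes that occur between $r$ and $s$.
Lemma~\ref{overtaking} implies:

\begin{quote}
$(*)$ no contiguous part of the word has the form $XuXv$ where $X$ is neither in
$u$ nor in $v$ and every class of $u$ is in $v$.
\end{quote}

In a nonempty contiguous part of the word, the class whose last occurrence is
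the earliest occurs only once, by $(*)$. This occurrence divides the part in two
pieces with fewer distinct classes. By induction, a part with $k$ distinct
classes has length at most $2^k-1$. The bound follows from $k\leq c-1$.

A part with $k$ classes and length $2^k-1$ is $Z_k$ up to renaming. This is
clear for $k=1$. For $k>1$, the part is $uX_kv$ where $u$ and $v$ are by
induction Zimin words on the same $k-1$ classes. Name them so that $u=Z_{k-1}$.
For $j\leq k-2$, the classes between the last two occurrences of $X_j$ in $u$
are $X_1,\ldots,X_{j-1}$ and $X_{j+1}$, and the last occurrence is followed in
$u$ by $X_1,\ldots,X_{j-1}$. By $(*)$, the first $X_j$ of $v$ comes before the
first $X_{j+1}$ of $v$. The classes thus first appear in $v$ in the same order
as in $u$, and $v=u$.

Finally, let the word be $Z_{c-1}$ and $H$ the class not in it. For $j\geq 2$,
the first occurrence of $X_j$ is followed by all of $X_1,\ldots,X_{j-1}$ before
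$X_j$ occurs again. By Lemma~\ref{overtaking}, one of
$X_{j+1},\ldots,X_{c-1},H$ precedes $X_j$ at the time of its first selection.
Neither class has been selected earlier in the phase, so their order is the same
after the first step. No $X_j$ with $j\geq 2$ is therefore the second class
after the first step. Since $X_1$ is the first, $H$ is the second.~\qed

From the flat state, the phases cannot all be this long.

\begin{lemma}
\label{natural-upper}
If $N\geq 3$, every irredundant history of natural revisions from the flat state
has length at most $2^N-N-2$.
\end{lemma}

\proof Lemma~\ref{phase} bounds the length by $\sum_{c=1}^N(2^{c-1}-1)=2^N-N-1$.
Suppose that equality holds. Every phase $c=2,\ldots,N$ then has a Zimin word.
Its first and last steps select the same class $A_c$, which is the first class
of the state at the end of the phase.

The first step of phase $c+1$ splits a class. If it is not $A_c$, then $A_c$
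becomes the second class. By Lemma~\ref{phase}, phase $c+1$ selects all models
but those of $A_c$. By Lemma~\ref{overtaking}, the last step of phase $c$ is
redundant. The class that is split is therefore $A_c$, and
$S_1=A_2\supset A_3\supset\cdots\supset A_N$.

As a result, $W\setminus S_1$ is never split. Since the final state has $N$
classes, it is a single model $b$. The state after the second step is
$[A_3,A_2\setminus A_3,b]$, and $S_2$ is either $A_3$ or $A_3\cup\{b\}$. By
Lemma~\ref{phase}, the third step selects $b$. Since $b$ is last, $S_3=\{b\}$.
The result is $[b,A_3,A_2\setminus A_3]$. For both values of $S_2$, the
revisions $S_2,S_3$ alone produce this state from the flat one. The first step
is redundant, a contradiction.~\qed

Almost the same bound holds with restrained revisions and for all initial
states.

\begin{lemma}
\label{restrained-upper}
Every irredundant history of natural and restrained revisions, possibly mixed,
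from an arbitrary state has length at most $2^N-2$.
\end{lemma}

\proof Neither operator merges classes. At most $N-1$ steps increase their
number. The other steps form blocks of consecutive steps, at most one for each
number $c$ of classes. The formula of a restrained revision in a block is a
union of classes, since it splits none. On these classes or finer ones, it acts
like a natural revision. The block and all its subsequences thus act like
natural revisions on the state where the block starts. The block is irredundant
from that state, and has at most $2^{c-1}-1$ steps by Lemma~\ref{phase}. The
total is at most $(2^N-N-1)+(N-1)$.~\qed

\subsection{The counter}

The lower bounds share a history over $c\geq 2$ {\em letters} $1,\ldots,c$. For
$0<u<2^{c-1}$, let $\ell(u)$ be the number $j$ such that $u$ is an odd multiple
of $2^{j-1}$. Let $\ell(0)=c$. The {\em counter} is the sequence of the
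following formulae for $u=1,\ldots,2^{c-1}-1$:
\[
T_u=\{\ell(u),\ldots,c\}\setminus\{h(u)\},
\qquad\mbox{where } h(u)=\ell\big(u-2^{\ell(u)-1}\big).
\]
The letter $h(u)$ is greater than $\ell(u)$. For $c=3$, the formulae are
$\{1,2\},\{2\},\{1,3\}$. They take $[3,1,2]$ through $[1,3,2]$ and $[2,1,3]$ to
$[1,2,3]$. The moves are those of a known slow way of sorting, which keeps
bringing the first element out of order to the front~\cite{euler}. What is
needed here are formulae that produce these moves and allow no shortcut.

\begin{lemma}
\label{counter}
Let the counter be applied to $[c,1,2,\ldots,c-1]$ by natural or restrained
revisions. Before step $u$, the letters that precede $\ell(u)$ are exactly
$1,\ldots,\ell(u)-1$ and $h(u)$. Step $u$ selects $\ell(u)$. The final state is
$[1,2,\ldots,c]$.
\end{lemma}

\proof On a linear order, both operators move the first letter of the formula to
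the front. Assume the claim for the steps before $u$, and let $j=\ell(u)$. If
$u=2^{j-1}$, only letters less than $j$ have been selected, and $j$ is preceded
by them and by $c=h(u)$. Otherwise, $j$ was last selected at step $u-2^j$. The
steps in between select $1,\ldots,j-1$ and, halfway, $h(u)$. In both cases $T_u$
comprises $j$ and the letters that follow it, and selects $j$. The last step
selecting $j<c$ is $2^{c-1}-2^{j-1}$, and $c$ is never selected. This gives the
final order.~\qed

A deviation from the counter may do permanent damage. Let $1,\ldots,c$ be some
of the models. One of them is {\em buried} if it is preceded by two greater
ones. A formula is {\em tight} on $1,\ldots,c$ if, for each $j$ among them that
it contains, it omits at most one of $j+1,\ldots,c$. Every $T_u$ is tight.

\begin{lemma}
\label{buried}
A buried model remains buried after a natural or restrained revision by a tight
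formula.
\end{lemma}

\proof If the formula contains the buried model $j$, it contains one of the two
greater models that precede it. Therefore, $j$ is not selected. Both operators
maintain $x<j$ unless they select $j$.~\qed

\subsection{Unforgettable histories}

The initial state of the counter has to be built from the flat one. Some
additional models make this preamble unforgettable too.

\begin{lemma}
\label{guarded}
Let $1,\ldots,c$ be distinct models with $c\geq 2$, and $G$ a nonempty set of
other models. The following history is unforgettable from the flat state,
whichever of its revisions are natural and whichever restrained:
\[
\{c-1\},\ldots,\{2\},\{1\},\{c\},\ T_1\cup G,\ldots,T_{2^{c-1}-1}\cup G.
\]
\end{lemma}

\proof The singletons order the letters as $c,1,\ldots,c-1$, ahead of all other
models. From then on, each revision by $T_u\cup G$ moves the first letter of
$T_u$ to the front. By Lemma~\ref{counter}, the final state begins with
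$1,\ldots,c$. Consider a subsequence that produces it.

Suppose that it omits $\{j\}$, and let $g\in G$. All remaining formulae that
contain $j$ also contain $g$. A revision by such a formula maintains $g\leq j$:
if it selects $j$ it selects $g$, and it never favors $j$ over $g$ within a
class. The same holds for formulae not containing $j$. Since $g\leq j$ holds in
the flat state, it holds at the end. This contradicts $j<g$. The subsequence
therefore retains all singletons.

After them, no letter is ever buried, by Lemma~\ref{buried} and because none is
at the end. Call a letter marked if a greater one precedes it. The value of a
state is the sum of $2^{j-1}$ over its marked letters $j$. It is $2^{c-1}-1$
after the singletons and $0$ at the end.

Moving a letter $x$ to the front unmarks $x$, marks all smaller letters and does
not affect the greater ones. If $x$ was unmarked, the value does not decrease.
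Otherwise, some $h>x$ preceded $x$. A marked letter $i<x$ would be preceded by a
greater letter other than $x$, since $h$ precedes it if $x$ does. The move would
bury $i$. No such letter exists, and the value decreases by
$2^{x-1}-(2^{x-1}-1)=1$.

No step decreases the value by more than one. All $2^{c-1}-1$ steps of the
counter are retained.~\qed

\begin{theorem}
\label{unforgettable}
Let $N\geq 3$. For natural and for restrained revision, the maximal lengths of
the unforgettable and of the irredundant histories from the flat state are all
between $2^{N-2}+N-2$ and $2^N-2$.
\end{theorem}

\proof The upper bound is Lemma~\ref{restrained-upper}. The lower bound is
Lemma~\ref{guarded} with $c=N-1$ and $G=\{N\}$.~\qed

The formulae are not large. If models are numbered in binary, each is an
interval with at most one point removed, and can be written in size $O(n)$. With
a different choice of letters, they are Horn.

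\begin{corollary}
Over $n\geq 2$ variables, natural and restrained revision have unforgettable
histories from the flat state that comprise only Horn formulae and are longer
than $2^{c-1}$, where $c=\binom{n}{\lfloor n/2\rfloor}$.
\end{corollary}

\proof Apply Lemma~\ref{guarded} with the models that have exactly $\lfloor
n/2\rfloor$ true variables as the letters and those that have fewer as $G$. The
bitwise conjunction of two distinct models of $T_u\cup G$ is in $G$. Every
formula of the history is therefore closed under bitwise conjunction, and is
equivalent to a Horn formula.~\qed

\subsection{The longest irredundant history}

Lemma~\ref{natural-upper} is tight. The history that shows it runs a counter in
each phase. The models not yet separated travel together with model $1$.

\begin{theorem}
\label{exact}
If $N\geq 4$, the maximal length of an irredundant history of natural revisions
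from the flat state is exactly $2^N-N-2$.
\end{theorem}

\proof The upper bound is Lemma~\ref{natural-upper}. For the lower bound, number
the models from $1$ to $N$ and let $E_c=\{1\}\cup\{c+1,\ldots,N\}$. The history
comprises the blocks $3,\ldots,N$.

Block $3$ is $E_3,\{2\},W\setminus\{2\}$. It produces $[E_3,2,3]$. Block $c\geq
4$ is the counter on $c$ letters, where letter $1$ stands for the set $E_c$ and
every other letter for the model with its number. It starts from
$[E_{c-1},2,\ldots,c-1]$. Its first formula $W\setminus\{c\}$ produces
$[E_c,c,2,\ldots,c-1]$, as it does from the initial state of the counter. By
Lemma~\ref{counter}, the block ends in $[E_c,2,\ldots,c]$. The final state is
$[1,\ldots,N]$, and the length is
\[
3+\sum_{c=4}^N(2^{c-1}-1)=2^N-N-2.
\]

For $c\geq 4$, the formulae of all blocks from $c$ on are tight on the models
$1,\ldots,c$. By Lemma~\ref{buried}, a step is irredundant if its removal causes
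one of $1,\ldots,c$ to be buried by two others of them at the start of block $c$
or during it. The steps fall in six cases.

\begin{enumerate}

\item {\em The first step of block $3$.} Without it, the block ends in
$[W\setminus\{2\},2]$. Models $3$ and $4$ bury $2$.

\item {\em The second step of block $3$.} Without it, the block ends in
$[E_3,\{2,3\}]$. Block $4$ begins with $W\setminus\{4\}$ and $\{2,3\}$, which
produce $[\{2,3\},E_4,4]$. Models $2$ and $3$ bury $1$.

\item {\em The last step of a block $c\geq 3$.} Without it, the block ends in
$[2,E_c,3,\ldots,c]$. If $c=N$, this is the final state and differs from
$[1,\ldots,N]$. Otherwise, let $d=c+1$. Block $d$ begins with
\[
W\setminus\{d\},\quad\{2,\ldots,c\},\quad W\setminus\{2\},\quad\{3,\ldots,c\}.
\]
The first two formulae select $2$ and change nothing. The third selects $E_c$,
which contains $d$. The fourth selects $3$. Models $3$ and $d$ bury $2$.

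\item {\em The first step of a block $d\geq 4$.} Let $c=d-1$. Without that step,
the second formula of the block turns $[E_c,2,\ldots,c]$ into
$[2,E_c,3,\ldots,c]$. The third and fourth bury $2$ as in the previous case.

\item {\em A step $u\geq 2$ of a block $c\geq 4$ that selects $j$ and is not the
last of the block to do so.} Without it, $h(u)$ still precedes $j$. By
Lemma~\ref{overtaking}, step $u'=u+2^{j-1}$ still selects $\ell(u')$, which is
greater than $j$, and $j$ is not selected in between. The numbers $u-2^{j-1}$
and $u'$ are consecutive multiples of $2^j$ less than $2^{c-1}$. Exactly one of
$h(u)$ and $\ell(u')$ is therefore $j+1$. These two letters are distinct, and
bury $j$.

\item {\em The last step $u$ of a block $c\geq 4$ that selects a given $j\geq
2$.} Here $h(u)=j+1$. Without that step, the rest of the block selects the same
sets by Lemma~\ref{overtaking}. It ends with $E_c$ first and $j+1$ preceding
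$j$. If $c=N$, the final state differs from $[1,\ldots,N]$. Otherwise, $j+1$ and
$c+1\in E_c$ bury $j$ at the start of block $c+1$.

\end{enumerate}

No step is redundant.~\qed

On the four models of two variables, the history is
\[
\{1,4\},\{2\},\{1,3,4\},\{1,2,3\},\{2,3\},\{1,3,4\},\{3\},\{1,2,4\},\{2,4\},
\{1,3,4\}.
\]
Each of these ten revisions matters. Every eleven include one that does not.

\section{Full meet and plain severe revisions}
\label{full}

Full meet revision only keeps the current beliefs. They are enough to tell
whether the number of revisions is even or odd, and every revision matters to
that.

\begin{theorem}
\label{full-bound}
For full meet and for plain severe revision from the flat state, irredundant
histories of every length exist if $N\geq 6$. The maximal length of an
unforgettable history is $N-1$.
\end{theorem}

\proof The two operators coincide on the states with at most two classes, and
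only produce such states from them; see also~\cite{libe-23}. A state is
determined by its first class $K$. Revising by $S$ turns it into $K\cap S$ if
this set is not empty, and into $S$ otherwise.

Take six models, one for each two-element subset of $\{0,1,2,3\}$. Let $Q_i$
comprise the three models whose subset contains $i$. Two distinct formulae $Q_i$
share one model, three share none. Consider a history of these formulae where
any three consecutive ones are distinct. By induction, its first class is the
last formula after an odd number of steps and the intersection of the last two
after a positive even number. Its size is three in the first case and one in the
second.

The history $S_t=Q_{t\bmod 4}$ for $t=1,\ldots,m$ is of this kind, and remains
so when one step is removed. The removal changes the parity of the length, and
with it the size of the first class. No step is redundant.

In an arbitrary history, the final first class is the intersection of the
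formulae from the last one that contradicts the first class on, or of all of
them if none does. Among these, keep only the ones that strictly reduce the
intersection of their predecessors. They are at most $N-1$, and produce the same
state from the flat one. Lemma~\ref{exclusion} gives the matching lower
bound.~\qed

\section{Moderate severe revision}
\label{moderate}

Let $B(y)$ be the set of the models that precede $y$. It is empty in the flat
state. The change a moderate severe revision by $S$ makes to it depends on
nothing else in the state. By the definition of the operator, $B(y)$ becomes:

\begin{itemize}
\item $B(y)\cap S$ if $y\in S$;
\item $B(y)\cup S$ if $y\notin S$ and $B(y)$ intersects $S$;
\item $S$ if $y\notin S$ and $B(y)$ does not intersect $S$.
\end{itemize}

The step is a {\em filter} for $y$ in the first case and a {\em test} for $y$ in
the others. The test {\em succeeds} in the second case and {\em fails} in the
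third.

A chain of tests can be arranged so that each succeeds only thanks to the
previous ones. Two interleaved chains make every step a test in one of them.
They employ five models $a_0,a_1,a_2,y_0,y_1$. The indexes of $a$ are taken
modulo three and those of $y$ modulo two. Let
\[
P_t=\{a_{t+1},a_{t+2},y_t\}.
\]

\begin{theorem}
\label{moderate-unbounded}
If $N\geq 6$, moderate severe revision has irredundant histories of every length
from the flat state.
\end{theorem}

\proof Let $b$ be a sixth model. The history is $S_1,\ldots,S_m$, where
$S_u=P_u\cup\{b\}$ for $u\leq 4$ and $S_u=P_u$ for $u>4$. Fix a step $t$, and
let $y=y_{t+1}$ and $B=B(y)$. The steps with the parity of $t$ are tests for
$y$, the others are filters.

In the full history, $a_u\in B$ after every test $u\geq 3$. Indeed, $a_u$ is in
both $S_{u-2}$ and $S_{u-1}$, and is therefore in $B$ before the test. It
remains to show that the test succeeds. For $u\leq 4$, the model $b$ is in
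$S_{u-2}$, $S_{u-1}$ and $S_u$. For $u\geq 5$, the model $a_{u-2}$ is in $B$
after test $u-2$ by induction, and belongs to $S_{u-1}$ and $S_u$.

Now remove step $t$. The model $a_{t+2}=a_{t-1}$ is not in $B$ before it, because
either $t=1$ or the filter $S_{t-1}$ omits this model. The filter $t+1$ does not
add it. If $t\geq m-1$, the final states differ: in the full history $a_{t+2}$
ends up in $B$, as it belongs to $P_t$ and $P_{t+1}$.

If $t\leq m-2$, the shortened history has $a_u\notin B$ after test $u=t+2$,
since $S_u$ omits $a_u$. This propagates. If $a_u\notin B$ after a test $u\geq
3$, the next filter leaves $B\subseteq\{a_{u+2},b\}$. This set is disjoint from
$S_{u+2}=\{a_u,a_{u+1},y_u\}$. Test $u+2$ fails and makes $B=S_{u+2}$, which
omits $a_{u+2}$.

After the last test $u$, the model $a_u$ is in $B$ in the full history only. At
most the filter $S_{u+1}$ follows, and it contains $a_u$. The final states
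differ.~\qed

Unlike for full meet revision, forgetting many revisions at once does not make
all histories short. A chain of failing tests proves it.

A {\em Kneser path} of order $k$ is a sequence $D_1,\ldots,D_r$ of distinct
$k$-element subsets of a set of size $2k+1$, where $D_i$ and $D_j$ are disjoint
if and only if $|i-j|=1$. Kohayakawa~\cite{koha-91} proved that $r$ can be
exponential in $k$. A recent preprint by Ning~\cite[Corollary~4.1]{ning-26}
proves that $r\geq\gamma\,4^k/k^{5/2}$ can be achieved for some constant
$\gamma>0$ and all large enough $k$.

\begin{theorem}
\label{moderate-unforgettable}
If a Kneser path of order $k$ and length $r\geq 2$ exists and $N\geq 2k+4$,
moderate severe revision has an unforgettable history from the flat state of
length at least $r$. By Ning's bound, it has one of length
$\Omega(2^N/N^{5/2})$.
\end{theorem}

\proof Let $D_1,\ldots,D_r$ be the path, built on $2k+1$ models, and $x,y,z$
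three other models. Consider the history
\[
S_0=W\setminus\{x,z\},\quad S_1=D_1\cup\{x\},\quad S_2=D_2,\ \ldots,\ S_r=D_r.
\]
All steps are tests for $z$, and all but $S_0$ succeed. The final state has
$x\in B(z)$. A subsequence producing this state retains $S_1$, the only formula
that contains $x$.

With or without $S_0$, the set $B(y)$ is empty before $S_1$. In the full history
the following tests for $y$ all fail, and the final value of $B(y)$ is $D_r$.
Suppose that the subsequence retains $S_1,\ldots,S_t$ and omits $S_{t+1}$, with
$t<r$. It has $B(y)=S_t$ after $S_t$. All its later formulae intersect $D_t$.
Their tests succeed, and the final value of $B(y)$ includes $D_t$. This is
impossible since $D_t\not\subseteq D_r$.

Every subsequence producing the final state has length at least $r$, and a
shortest one is unforgettable. The last claim is the case $k=\lfloor
N/2\rfloor-2$.~\qed

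\section{Heterogeneous sequences and arbitrary initial states}
\label{mixed}

Natural and restrained revisions can be mixed, and applied to any state, without
losing the guarantee of a redundant step: this is Lemma~\ref{restrained-upper}.
Other operators are less robust. Lexicographic, natural and severe revision each
have a bound. Mixing the first with one of the other two has none.

\begin{theorem}
\label{heterogeneous}
If $N\geq 7$, arbitrarily long irredundant histories from the flat state exist
that mix lexicographic and natural revisions. The same holds for lexicographic
and severe revisions.
\end{theorem}

\proof Let $P_t$ be as in Section~\ref{moderate}, let $R_t=\{a_t,a_{t+2},y_t\}$,
and let $p$ and $q$ be two further models. The history begins with the
lexicographic revision by $P_1\cup\{p\}$. A {\em round} follows for each
$t=2,\ldots,m$: the lexicographic revision by $P_t$, then the natural or severe
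revision by $R_t$.

A lexicographic revision by $S$ turns $B(w)$ into $B(w)\cap S$ if $w\in S$ and
into $B(w)\cup S$ otherwise. A natural or severe revision by $S$ leaves $B(w)$
unchanged if it intersects $S$, and empties it if it does not and $w\in S$. If
$w\notin P_t$, round $t$ just adds $P_t$ to $B(w)$, because $y_t$ is in both
$P_t$ and $R_t$.

The first step is irredundant. It puts $p$ in $B(q)$, where it remains. Without
it, $p$ and $q$ are in no formula and stay equivalent.

In the full history, $B(y_t)$ is empty after round $t$. Indeed, it is empty just
before the revision by $P_{t-1}$: by flatness if $t=2$, by the first step if
$t=3$, by induction otherwise. It is then $P_{t-1}$, plus $p$ if $t=2$, at the
start of round $t$. The revision by $P_t$ reduces it to $\{a_{t+1}\}$, and that
by $R_t$ empties it.

Remove one step of round $t$, and let $B=B(y_t)$. The remaining step leaves
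$a_{t+1}$ in $B$: the formula $P_t$ because it contains $a_{t+1}$, the formula
$R_t$ because it intersects $B$ in $a_t$.

Suppose that $a_{u+1}\in B$ after a round $u\geq t$ with the parity of $t$.
Round $u+1$ adds $a_u$ to $B$. The formula $P_{u+2}$ retains both $a_u$ and
$a_{u+1}$. The formula $R_{u+2}$ contains $a_{u+1}$ and does not change $B$.
Therefore, $a_{u+3}=a_u$ is in $B$ after round $u+2$.

Let $u$ be the last round with the parity of $t$. The shortened history ends
with $a_{u+1}\in B$. The full history ends with $B=\emptyset$ if $u=m$ and with
$B=P_{u+1}$ if $u=m-1$. Neither set contains $a_{u+1}$.~\qed

The linear bound for severe revision depends on the flat initial state. Two
initial classes already break it.

\begin{theorem}
\label{severe-initial}
If $D_1,\ldots,D_r$ is a Kneser path of sets of models, the severe revisions
$D_2,\ldots,D_r$ are unforgettable from the state $[D_1,W\setminus D_1]$.
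\end{theorem}

\proof By property~(\ref{reset}), the revision by $D_t$ produces
$[D_t,W\setminus D_t]$. If $D_{t+1}$ is the first formula a subsequence omits,
all its later formulae intersect $D_t$. Its last class remains $W\setminus D_t$,
which differs from $W\setminus D_r$.~\qed

\section{Conclusions}
\label{conclusions}

Whether a long history from the flat state must contain a redundant revision
depends on the operator. It must for lexicographic, very radical and severe
revision, as soon as the revisions are as many as the models. It must for
natural and restrained revision, but only when their number is doubly
exponential in the number of variables; forgetting many at once saves no more
than a constant factor in the worst case. It need not for full meet, plain
severe and moderate severe revision, already on three variables.

This division differs from the one by abilities~\cite{libe-25-b}, which are
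about the states an operator can reach. Lexicographic and natural revision have
the same abilities, as do severe and moderate severe revision. Both pairs are
separated here. Sauerwald and Beierle~\cite{saue-beie-22} show that suitably
designed revision operators simulate Turing machines; the counter of
Section~\ref{natural} runs on the standard ones. Unforgettable histories
resemble the irreducible sequences that define the Davenport constant of a
commutative semigroup~\cite{wang-gao-08}, although revisions do not commute.

Some gaps remain. The bounds of Theorem~\ref{unforgettable} differ by a factor
of about four. Those for the unforgettable histories of moderate severe revision
are both doubly exponential in the number of variables, but far apart:
$\Omega(2^N/N^{5/2})$ and $N^N$. Lemma~\ref{restrained-upper} and
Theorem~\ref{heterogeneous} cover only some mixtures of the five bounded
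operators; natural with severe revision is one of the cases left open.

Horn formulae allow for doubly exponential unforgettable histories. Whether Krom
formulae do is not settled here. Neither is the length of the histories when
forgetting is only required to preserve the current beliefs rather than the
whole doxastic state.

\end{document}
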